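# Sharp recovery conditions for adaptive singular value thresholding with the fraction function penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fraction function $a|t|/(a|t|+1)$ is a non-convex substitute for the rank in affine matrix rank minimization. Cui, Peng, Li, Zhang and Yu minimize it by a thresholding algorithm whose regularization parameter is reset at every step, and they report that the outcome depends on $a$. In this paper we determine what $a$ gains and what it costs. Let the target $M$ have rank $r$, and put $\omega_a(M)=\sum_{j\le r}(1+a\sigma_j(M))^{-4}$. For every step size in $(0,1]$, the algorithm converges linearly near $M$ if the restricted isometry constant satisfies $\delta_{3r+1}<1/\sqrt{1+\omega_a(M)}$. This bound is sharp for every $a$ and every $M$. From the zero matrix the sharp bound is $\delta_{3r+1}<1/\sqrt{r+1}$, provided that $a$ is not too large. For small steps, we locate the largest $a$ for which a whole neighbourhood of zero leads to $M$, up to a factor $1+1/r$. The recovery bounds extend to an overestimated rank and are stable under noise. For Gaussian measurements of $n\times n$ matrices with $r$ singular values equal to $\sigma$, uniform local recovery sets in at the order $nr(1+r(1+a\sigma)^{-4})$. Tuning $a$ therefore lowers the cost from $nr^2$ to $nr$.

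## 1 Introduction

Many tasks in recommender systems, control and imaging ask for a matrix of small rank that agrees with linear observations [1,2]. They lead to the affine matrix rank minimization problem

$$(\mathrm{ARMP})\qquad \min_{X\in\mathbb R^{m\times n}}\ \operatorname{rank}(X)\quad \text{s.t.}\quad \mathcal A(X)=b,$$

where $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^d$ is linear and $m\le n$. Recovery guarantees are usually stated through the restricted isometry constant $\delta_k$, the least $\delta$ such that

$$(1-\delta)\|X\|_F^2\le\|\mathcal A(X)\|_2^2\le(1+\delta)\|X\|_F^2\qquad\text{whenever }\operatorname{rank}(X)\le k .$$

The nuclear-norm relaxation is well understood in these terms. Cai and Zhang [3] found the sharp condition $\delta_k<\sqrt{1-r/k}$, $k\ge 4r/3$, for recovering rank $r$. Recent work treats the regularized problem with a fixed parameter, including its rank-restricted and factored forms [4–6].

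Non-convex penalties are used to reduce the bias of the nuclear norm. Cui, Peng, Li, Zhang and Yu [7] studied

$$(\mathrm{RTrARMP})\qquad \min_X\Big\{\|\mathcal A(X)-b\|_2^2+\lambda\sum_{i=1}^m\rho_a(\sigma_i(X))\Big\},\qquad \rho_a(t)=\frac{a|t|}{a|t|+1},$$

and gave an iterative singular value thresholding algorithm (ISVTA) for it. An equivalent penalty was used by Zhang, Yin and Xin [8]. The convergence analysis in [7] keeps $\lambda$ fixed. The practical version, called Scheme 2 there, recomputes $\lambda$ at each step so that at most $r$ singular values survive. Its objective changes from step to step, so that analysis does not apply. The freedom to adjust $a$ is presented in [7] as an advantage of the method, although large values perform badly in several experiments. This raises the following question: *when does the adaptive algorithm recover a low-rank matrix, and how does the answer depend on $a$?*

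Adaptive thresholds of this kind come from compressed sensing [9,10]. The closest result we know is due to Wang, Zeng, Peng, Chang and Xu [11, Corollary 3]. For $r$-sparse vectors and any starting point, they prove linear convergence if $\delta_{3r+1}<1/\sqrt{2r+2}$ for soft thresholding, and if $\delta_{3r+1}<1/\sqrt{2r+4}$ for a general class of thresholding functions. They require the exact sparsity and a step size of at least $1/2$. The steps allowed in [7] are at most of order $d/(mn)$, so they fall outside this range when the measurements are few. Other thresholding rules with an overestimated sparsity or rank are analysed for general objectives in [12,13].

We allow the algorithm to keep $R\ge r$ singular values. For a target $M$ of rank $r$, put

$$p=R+1-r,\qquad \omega_a(M)=\sum_{j=1}^r\big(1+a\sigma_j(M)\big)^{-4}.$$

For every step size in $(0,1]$, we prove linear convergence near $M$ under the condition

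$$\delta_{2R+r+1}<\sqrt{\frac{p}{p+\omega_a(M)}}, \tag{1}$$

and we show that it is sharp for each $M$ and each $a$. The right side increases to $1$ as $a\to\infty$. From the zero matrix the sharp condition is

$$\delta_{2R+r+1}<\sqrt{1-\frac{r}{R+1}}, \tag{2}$$

and here $a$ must be bounded. When $R=r$ and the step is small, the critical value of $2a\|M\|_F$ for starting points near zero lies between $\sqrt r$ and $(r+1)/\sqrt r$. A large $a$ thus helps near the solution and creates false fixed points far from it. The dependence on $\omega_a(M)$ also appears for Gaussian measurements. The constant in (2) has the same form as that of [3], at a higher order of isometry. For $R=r$ it equals the sharp constant of orthogonal matching pursuit [14].

Section 2 recalls the algorithm. Section 3 constructs a Lyapunov function for it, and Section 4 derives the convergence results. Sharpness is proved in Section 5, Gaussian measurements are treated in Section 6, and Section 7 concludes.

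## 2 Adaptive iterative singular value thresholding algorithm (adaptive ISVTA)

Throughout, $1\le r\le R<m$, $K=R+1$ and $p=K-r$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $\mathcal H=\mathcal A^*\mathcal A$. The target has the singular value decomposition (SVD) $M=\sum_{j\le r}\sigma_j\bar u_j\bar v_j^T$ with $\sigma_1\ge\dots\ge\sigma_r>0$. Set

$$w(x)=\frac1{(1+ax)^2},\qquad W=\sum_{j\le r}w(\sigma_j)\bar u_j\bar v_j^T,\qquad \mathcal D=\operatorname{span}\{\bar u_j\bar v_j^T:j\le r\}.$$

Then $\|W\|_F^2=\omega_a(M)$, and $1-2ax\le w(x)\le 1$ for $x\ge0$.

**Definition 1** ([7, Scheme 2] when $R=r$). Given $X$ and a step size $\mu>0$, take an SVD

$$B=X+\mu\mathcal A^*(b-\mathcal A(X))=\sum_{i=1}^m\beta_iu_iv_i^T,\qquad \beta_1\ge\dots\ge\beta_m\ge 0,$$

and put $\tau=\beta_K$. Choose $\lambda$ by

$$\lambda\mu=\begin{cases}2\tau/a,&\text{if }\tau\le \frac1{2a}\quad\text{(first branch)};\\[2pt] \big(\beta_R+\frac1{2a}\big)^2,&\text{if }\tau>\frac1{2a}\quad\text{(second branch)}.\end{cases}$$

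Let $x_i\ge0$ minimize $(x-\beta_i)^2+\lambda\mu\rho_a(x)$, with $x_i=0$ in case of a tie, and set $X^+=\sum_i x_iu_iv_i^T$. Adaptive ISVTA is the iteration $X^{k+1}=(X^k)^+$, started at a matrix of rank at most $R$.

In the second branch, $x_i=0$ exactly when $\beta_i\le\beta_R$ [7, Lemma 2]. Under the hypotheses of our convergence theorems this branch never occurs.

The iteration is unchanged when $(\mathcal A,b,\mu)$ is replaced by $(\eta\mathcal A,\eta b,\mu/\eta^2)$. The scaling that minimizes a given $\delta_k$ has $\|\mathcal A\|\ge1$. With that scaling, our range $0<\mu\le1$ contains the range $0<\mu<\|\mathcal A\|^{-2}$ of [7]. The latter forces $\mu<d/((1-\delta_1)mn)$, because $d\|\mathcal A\|^2\ge\operatorname{tr}\mathcal H\ge(1-\delta_1)mn$.

We use the isometry constants as follows. If every linear combination of $E$ and $F$ has rank at most $k$, then restricting the quadratic form of $\mathcal I-\mathcal H$ to their span gives

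$$|\langle F,(\mathcal I-\mathcal H)E\rangle|\le\delta_k\|E\|_F\|F\|_F. \tag{3}$$

**Lemma 1.** *In the first branch, $x_1\ge\dots\ge x_K=\dots=x_m=0$ and*

$$B=X^++\tau Z,\qquad Z=\sum_i z_iu_iv_i^T,$$

*where $z_i=w(x_i)$ for $i\le K$ and $1\ge z_{K+1}\ge\dots\ge z_m\ge0$.*

*Proof.* Half the derivative of the function that $x_i$ minimizes is $x+\tau w(x)-\beta_i$. Since $2a\tau\le1$, the map $x\mapsto x+\tau w(x)$ increases strictly from $\tau$. Hence $\beta_i=x_i+\tau w(x_i)$ if $\beta_i\ge\tau$, and $x_i=0$ if $\beta_i\le\tau$. For $i>K$ take $z_i=\beta_i/\tau$, or $z_i=0$ if $\tau=0$. ∎

**Lemma 2.** *In the first branch, with $e_+=\|X^+-M\|_F$,*

$$\langle Z,M-X^+\rangle\le\min\Big\{\sqrt r\,e_+,\ \sqrt{\omega_a(M)}\,e_++2ae_+^2\Big\}.$$

*Proof.* For $\eta>0$, the singular values of $X^++\eta Z$ are the numbers $x_i+\eta z_i\ge\eta z_i$, in some order. Since $z_i\le1$, the Eckart–Young theorem gives

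$$\|X^++\eta Z-M\|_F^2\ge\eta^2(\|Z\|_F^2-r).$$

Expanding, $2\eta\langle Z,M-X^+\rangle\le e_+^2+r\eta^2$. Optimizing over $\eta$ gives the first bound.

The function $f(x)=w(x)+2ax$ is increasing and $f(0)=1$. Thus the ordered singular values of $Z+2aX^+$ are $z_i+2ax_i$. Those of $W+2aM$ are $f(\sigma_1),\dots,f(\sigma_r),0,\dots,0$. Applying von Neumann's trace inequality to the two cross terms, we get

$$\langle (Z+2aX^+)-(W+2aM),X^+-M\rangle\ge\sum_{i\le r}\big(f(x_i)-f(\sigma_i)\big)(x_i-\sigma_i)+\sum_{i>r}(z_i+2ax_i)x_i\ge0 .$$

Therefore $\langle Z,M-X^+\rangle\le\langle W,M-X^+\rangle+2ae_+^2$, and the second bound follows. ∎

## 3 A Lyapunov function for adaptive ISVTA

With a small step the error need not decrease. A wrong singular direction can occupy one of the $R$ places for many iterations, and the thresholds that remove it also shrink the correct directions. We add to the error a term that accounts for this delayed shrinkage. The idea that each threshold is paid $R+1$ times out of a norm is familiar from the analysis of Frequent Directions [15].

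**Definition 2.** Fix $\mu\in(0,1]$, a number $\omega>0$ and a radius $\ell>0$. Put

$$q=\frac{\omega}{\omega+p},\qquad s=\frac{\ell}{\sqrt\omega},$$

and let $t\in(0,s]$ be the unique solution of $pt+\sum_{j\le r}(t-\sigma_j)_+=ps$. Define

$$c=\frac{\omega t}{p},\qquad \alpha_j=\min\Big\{1,\frac{\sigma_j}{t}\Big\},\qquad L=\sum_{j\le r}\alpha_j\bar u_j\bar v_j^T,\qquad \Lambda=K-\sum_{j\le r}\alpha_j,$$

$$Y_\ell(X)=2c\big(\|X\|_*-\langle L,X\rangle\big),\qquad V_\ell(X)=\|X-M\|_F^2+(1-\mu)Y_\ell(X).$$

The pair $(\omega,\ell)$ is *admissible* if

$$\sqrt\omega\ge\min\big\{\sqrt r,\ \sqrt{\omega_a(M)}+4a\ell\big\}\qquad\text{and}\qquad 2as\le1-\mu+\mu^2q. \tag{4}$$

Admissibility is preserved when $\ell$ decreases. The definitions give

$$t\Lambda=ps,\qquad c\Lambda=\ell^2/s,\qquad (1-q)c=qt. \tag{5}$$

**Lemma 3.** *Let $S$ have $K$ singular values equal to $1$ and all others equal to $0$, and put $\Gamma=S-L$. Then:*

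1. *$Y_\ell(X)\ge\max\{0,\,2c\langle\Gamma,X\rangle\}$, and $Y_\ell(X)$ is nondecreasing in $\ell$;*
2. *$Y_\ell(M)\le\ell^2/2$;*
3. *$2c\langle\Gamma,M\rangle+ct\|\Gamma\|_F^2\le\ell^2$.*

*Proof.* 1) The lower bounds follow from $\|L\|\le1$ and $\|S\|=1$. The number $t$ increases with $\ell$, and

$$Y_\ell(X)=\frac{2\omega}{p}\big(t\|X\|_*-\langle tL,X\rangle\big).$$

When $t$ increases by $\eta$, the matrix $tL=\sum_j\min\{t,\sigma_j\}\bar u_j\bar v_j^T$ changes by at most $\eta$ in spectral norm. So $Y_\ell(X)$ does not decrease.

2) For every $j$ we have $\sigma_j(1-\alpha_j)=t\alpha_j(1-\alpha_j)$. Also $t\sum_j(1-\alpha_j)=p(s-t)$. Hence

$$Y_\ell(M)=2c\sum_j\sigma_j(1-\alpha_j)\le2cp(s-t)=2\omega t(s-t)\le\frac{\omega s^2}{2}=\frac{\ell^2}2 .$$

3) Since $\langle S,M-tL\rangle\le\|M-tL\|_*=\sum_j(\sigma_j-t\alpha_j)$, the same identity gives

$$2\langle\Gamma,M\rangle+t\|\Gamma\|_F^2=2\langle S,M-tL\rangle-2\langle L,M\rangle+tK+t\|L\|_F^2\le t\Big(K-\sum_j\alpha_j^2\Big).$$

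With $\eta=\sum_j(1-\alpha_j)$, we have $K-\sum_j\alpha_j^2\le p+2\eta\le(p+\eta)^2/p=\Lambda^2/p$. Finally, $ct\Lambda^2/p=\ell^2$ by (5). ∎

Now let $b=\mathcal A(M)+\xi$, where $\xi$ is an arbitrary noise vector. Suppose that $\delta:=\delta_{2R+r+1}<\sqrt{1-q}$, and put

$$\gamma=\frac{\delta}{\sqrt{1-q}},\qquad \theta=\Big(1-\frac{\mu(1-\gamma)}{16}\Big)^{1/2},\qquad \ell_*=\frac{6\|\xi\|_2}{\sqrt{1-q}-\delta}. \tag{6}$$

**Lemma 4.** *Let $(\omega,\ell)$ be admissible and $\ell\ge\ell_*$. If $\operatorname{rank}(X)\le R$ and $V_\ell(X)\le\ell^2$, then the first branch applies at $X$, and $V_\ell(X^+)\le\theta^2\ell^2$.*

*Proof.* Write $E=X-M$, $e=\|E\|_F$ and $N=(\mathcal I-\mathcal H)E+\mathcal A^*\xi$. Then

$$B=(1-\mu)X+\mu(M+N). \tag{7}$$

Take $S=\sum_{i\le K}u_iv_i^T$ from the SVD of $B$. Set $\Gamma=S-L$ and $J=2c\langle\Gamma,M\rangle$. By Lemma 3,

$$J\le\ell^2/2,\qquad J+ct\|\Gamma\|_F^2\le\ell^2. \tag{8}$$

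The numbers $\pi_i=u_i^TLv_i$ satisfy $|\pi_i|\le1$ and $\sum_i|\pi_i|\le\|L\|_*=K-\Lambda$.

*Step 1: the perturbation.* Let $F$ be the difference of a matrix of rank at most $K$ and a matrix in $\mathcal D$. Linear combinations of $E$ and $F$ have rank at most $R+K+r=2R+r+1$. Put $g=(1+\gamma)/2$. By (3) and $\ell\ge\ell_*$,

$$\langle F,N\rangle\le(\delta e+\sqrt2\,\|\xi\|_2)\|F\|_F\le\sqrt{1-q}\,\Big(\gamma e+\frac{(1-g)\ell}2\Big)\|F\|_F .$$

Since $\gamma+(1-g)=g$, the Cauchy–Schwarz inequality bounds the square of the last parenthesis by $g\big(e^2+(1-g)\ell^2/4\big)$. Therefore

$$2\langle F,N\rangle\le g(1-q)\|F\|_F^2+e^2+\frac{(1-g)\ell^2}4. \tag{9}$$

*Step 2: the size of the threshold.* Apply (9) to $F=c\Gamma$. By (5), $(1-q)c^2\le ct$, so (8) gives

$$2c\langle\Gamma,M+N\rangle\le g\big(J+ct\|\Gamma\|_F^2\big)+(1-g)J+e^2+\frac{(1-g)\ell^2}4\le\ell^2+e^2 .$$

By (7) and Lemma 3, it follows that $2c\langle\Gamma,B\rangle\le(1-\mu)Y_\ell(X)+\mu(\ell^2+e^2)\le2\ell^2$. On the other hand,

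$$\langle\Gamma,B\rangle=\sum_{i\le K}\beta_i(1-\pi_i)-\sum_{i>K}\beta_i\pi_i\ge\tau\Lambda .$$

Since $c\Lambda=\ell^2/s$, we obtain $\tau\le s$. By (4), $s\le1/(2a)$, so the first branch applies.

*Step 3: the shrinkage.* Write $E^+=X^+-M$, $e_+=\|E^+\|_F$, $Y^+=Y_\ell(X^+)$ and $V^+=V_\ell(X^+)$. From now on let

$$F=E^++c\Gamma=(X^++cS)-(M+cL),$$

which has the form required in Step 1. We have

$$Y^+=2c\langle\Gamma,X^+\rangle=2c\sum_{i\le K}x_i(1-\pi_i).$$

Using $w(x)\ge1-2ax$,

$$2c\langle\Gamma,Z\rangle\ge2c\Big(\sum_{i\le K}(1-2ax_i)(1-\pi_i)-\sum_{i>K}|\pi_i|\Big)\ge\frac{2\ell^2}s-2aY^+ .$$

Lemma 2, the first condition in (4) and $2\ell e_+\le\ell^2+e_+^2$ give $2\langle E^+,Z\rangle\ge-(\ell^2+e_+^2)/s$. Adding the two bounds and using the second condition in (4),

$$2s\langle F,Z\rangle\ge\ell^2-e_+^2-2asY^+\ge\ell^2-V^+-\mu^2qY^+ .$$

Since $0\le\tau\le s$, this yields

$$2\tau\langle F,Z\rangle\ge\frac\tau s(\ell^2-V^+)-\mu^2qY^+. \tag{10}$$

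*Step 4: the gradient step.* Put $\Psi=e_+^2+Y^+=V^++\mu Y^+$. Expanding $F$ gives

$$2\langle F,E^+\rangle=e_+^2+\Psi-J,\qquad \|F\|_F^2=\Psi-J+c^2\|\Gamma\|_F^2 .$$

By (5) and (8), $(1-q)c^2\|\Gamma\|_F^2\le q(\ell^2-J)$. Thus $(1-q)\|F\|_F^2\le(1-q)\Psi-J+q\ell^2$. Insert this into (9) and use $J\le\ell^2/2$. With $q'=1-g+gq\in[q,1]$, the result is

$$2\langle F,N-E^+\rangle\le e^2-e_+^2-q'(\Psi-\ell^2)-\frac{(1-g)\ell^2}4. \tag{11}$$

*Step 5: conclusion.* By (7) and Lemma 1,

$$(1-\mu)(X^+-X)+\tau Z=\mu(N-E^+).$$

Take the inner product with $2F$. By Lemma 3 and $2\langle E^+,E^+-E\rangle\ge e_+^2-e^2$,

$$2\langle F,X^+-X\rangle\ge e_+^2-e^2+Y^+-Y_\ell(X).$$

Combining this with (10) and (11), we obtain

$$V^+-V_\ell(X)+\frac\tau s(\ell^2-V^+)+\mu q'(V^+-\ell^2)+\mu^2(q'-q)Y^+\le-\frac{\mu(1-g)\ell^2}4 .$$

Since $V_\ell(X)\le\ell^2$, $q'\ge q$ and $Y^+\ge0$,

$$\Big(1+\mu q'-\frac\tau s\Big)(V^+-\ell^2)\le-\frac{\mu(1-\gamma)\ell^2}8 .$$

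The first factor lies in $(0,2]$. Hence $V^+\le\theta^2\ell^2$. ∎

## 4 Convergence analysis for adaptive ISVTA

In this section $0<\mu\le1$.

**Theorem 1.** *Let $b=\mathcal A(M)+\xi$ and $\delta_{2R+r+1}<\sqrt{p/(p+\omega)}$, and define $\theta$ and $\ell_*$ by (6). Suppose that $(\omega,\ell_0)$ is admissible, $\ell_0\ge\ell_*$ and $V_{\ell_0}(X^0)\le\ell_0^2$. Then*

$$\|X^k-M\|_F\le\max\{\theta^k\ell_0,\ \ell_*\}\qquad\text{for all }k\ge0 .$$

*Proof.* Denote the right side by $\ell_k$. Each pair $(\omega,\ell_k)$ is admissible. If $V_{\ell_k}(X^k)\le\ell_k^2$, then Lemmas 3 and 4 give

$$V_{\ell_{k+1}}(X^{k+1})\le V_{\ell_k}(X^{k+1})\le\theta^2\ell_k^2\le\ell_{k+1}^2 .$$

The claim follows by induction, because $\|X-M\|_F^2\le V_\ell(X)$. ∎

The two terms of the minimum in (4) lead to the two recovery conditions.

**Theorem 2.** *Let $b=\mathcal A(M)$. Assume (2) and*

$$2a\|M\|_F\le\Big(1-\mu+\frac{\mu^2r}{R+1}\Big)\sqrt r. \tag{12}$$

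*Then the iterates from $X^0=0$ satisfy $\|X^k-M\|_F\le\theta^k\|M\|_F$, where $\theta$ is given by (6) with $q=r/(R+1)$. If (12) is strict, the iterates converge linearly to $M$ from every starting point in a neighbourhood of $0$ that does not depend on $\mathcal A$.*

*Proof.* Apply Theorem 1 with $\omega=r$ and $\ell_0=\|M\|_F$, noting that $V_\ell(0)=\|M\|_F^2$ for every $\ell$. If (12) is strict, some $\ell_0>\|M\|_F$ is admissible. Then $\{X:V_{\ell_0}(X)<\ell_0^2\}$ is the required neighbourhood. ∎

For $R=r$, condition (2) reads $\delta_{3r+1}<1/\sqrt{r+1}$, and (12) holds for every step size as soon as $4a\|M\|_F\le\sqrt r$.

**Definition 3.** Let $b=\mathcal A(M)$. The matrix $M$ is *linearly attracting* if there are $C>0$ and $\theta<1$ such that $\|X^k-M\|_F\le C\theta^k\|X^0-M\|_F$ for all $k$ and all starting points close enough to $M$.

**Theorem 3.** *For every $a>0$, condition (1) implies that $M$ is linearly attracting.*

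*Proof.* Choose $\omega>\omega_a(M)$ with $\delta_{2R+r+1}<\sqrt{p/(p+\omega)}$. Then $(\omega,\ell)$ is admissible for all small $\ell$. The matrix $M$ is a fixed point, so let $e=\|X^0-M\|_F>0$. Since $c\le\sqrt\omega\,\ell$, Lemma 3 gives

$$Y_\ell(X^0)\le Y_\ell(M)+4c\|X^0-M\|_*\le\frac{\ell^2}2+4\sqrt{\omega m}\,\ell e .$$

Hence $V_\ell(X^0)\le\ell^2$ for $\ell=(2+8\sqrt{\omega m})\,e$. For small $e$, Theorem 1 applies with this radius. ∎

**Remark 1.** The proofs also cover adaptive soft thresholding, which is the case $a=0$, $w\equiv1$. There every radius is admissible with $\omega=r$, so (2) gives convergence from every starting point. They cover sparse vectors as well: all matrices in the proofs are then diagonal, and (3) is needed only for these. For soft thresholding, the condition $\delta_{3r+1}<1/\sqrt{2r+2}$ of [11] therefore improves to $\delta_{3r+1}<1/\sqrt{r+1}$, for all steps in $(0,1]$.

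## 5 Sharpness of the recovery conditions

From now on $b=\mathcal A(M)$, and $\mu>0$ is arbitrary unless stated otherwise. Extend the singular vectors of $M$ to orthonormal systems of size $K$, and put

$$Q_1=\sum_{j\le r}\bar u_j\bar v_j^T,\qquad Q_2=\sum_{r<j\le K}\bar u_j\bar v_j^T .$$

Let $T=\{\sum_{j\le r}(\bar u_jy_j^T+y_j'\bar v_j^T):y_j\in\mathbb R^n,\ y'_j\in\mathbb R^m\}$ be the tangent space at $M$ to the matrices of rank $r$. Denote the orthogonal projections by $\mathcal P_T$ and $\mathcal P_{T^\perp}$.

Our extremal maps are built from the angle between two matrices, in the spirit of [16].

**Lemma 5.** *Let $G_1$ and $G_2$ be nonzero matrices forming an angle $\varphi\in(0,\pi/2)$, and put $h=\langle G_1,G_2\rangle/\|G_2\|_F^2$. There is an injective $\mathcal A$ such that $\delta_k\le\sin\varphi$ for all $k$, $\mathcal HG_1=hG_2$, and $\mathcal HX\in\operatorname{span}\{X,G_1,G_2\}$ for all $X$.*

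*Proof.* The matrices $G_1$ and $(hG_2-G_1)/\sin\varphi$ are distinct and have the same Frobenius norm. Let $\mathcal O$ be the hyperplane reflection that exchanges them. Take $\mathcal H=\mathcal I+(\sin\varphi)\mathcal O$ and $\mathcal A=\mathcal H^{1/2}$. ∎

The next lemma shows that local convergence forces a weighted form of the irrepresentable condition known from the consistency theory of the nuclear norm [17].

**Lemma 6.** *Let $M$ be linearly attracting. Suppose that, for all small $\varepsilon>0$, the iterates from $X^0=M-\varepsilon W$ have rank at most $r$. This is automatic when $R=r$. Then there is $D\in T$ with*

$$\mathcal P_T\mathcal HD=W,\qquad \|\mathcal P_{T^\perp}\mathcal HD\|<1 .$$

*Proof.* Put $E^k=X^k-M$. Uniformly in $k$, we have $\|E^k\|_F=O(\varepsilon\theta^k)$ and $\tau_k\le\|B^k-M\|=O(\varepsilon\theta^k)$. For small $\varepsilon$ the first branch therefore always applies, and

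$$X^{k+1}-X^k=-\mu\mathcal HE^k-\tau_kZ^k .$$

Summing over $k$ and dividing by $\varepsilon$,

$$\mathcal H\Big(-\frac\mu\varepsilon\sum_kE^k\Big)=W+\frac1\varepsilon\sum_k\tau_kZ^k. \tag{13}$$

The iterates have rank exactly $r$ and are close to $M$, so $\|\mathcal P_{T^\perp}E^k\|_F=O(\|E^k\|_F^2)$. The sum of the first $r$ terms of $Z^k$ is a continuous function of the rank-$r$ matrix $X^{k+1}$, with value $W$ at $M$. The rest of $Z^k$ is bounded and orthogonal to the tangent space at $X^{k+1}$. Hence $\mathcal P_TZ^k\to W$ as $\varepsilon\to0$, uniformly in $k$. Moreover, $\|\mathcal P_{T^\perp}Z^k\|\le\|Z^k\|\le1$.

Pass to a sequence $\varepsilon\to0$ along which both scaled sums in (13) converge and $\varepsilon^{-1}\sum_k\tau_k\to\eta<\infty$. In the limit,

$$\mathcal HD_0=(1+\eta)W+Z_0,\qquad D_0\in T,\quad Z_0\in T^\perp,\quad\|Z_0\|\le\eta .$$

Take $D=D_0/(1+\eta)$. ∎

**Theorem 4.** *For every $M$ of rank $r$ and every $a>0$, there is a map $\mathcal A$ with $\delta_k\le\sqrt{p/(p+\omega_a(M))}$ for all $k$, such that $M$ is not linearly attracting for any $\mu>0$.*

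*Proof.* Apply Lemma 5 to $G_1=W$ and $G_2=W+Q_2$. Here $\sin^2\varphi=p/(p+\omega_a(M))$.

If $X\in\mathcal D$ is close to $M$, then $B=B'+\eta Q_2$, with $B'\in\mathcal D$ close to $M$ and $\eta$ small. So $\tau=|\eta|$ and $X^+\in\mathcal D$. If $M$ were linearly attracting, the iterates from $M-\varepsilon W$ would thus stay in $\mathcal D$, and Lemma 6 would apply.

Since $\mathcal H$ is positive definite, the only $D\in T$ with $\mathcal P_T\mathcal HD=W$ is $D=W/h$. But then $\mathcal P_{T^\perp}\mathcal HD=Q_2$ has norm $1$, a contradiction. ∎

We turn to the two hypotheses of Theorem 2.

**Theorem 5.** *Let $M=\sigma Q_1$ with $\sigma>0$.*

1. *There is a map $\mathcal A$ with $\delta_k\le\sqrt{1-r/(R+1)}$ for all $k$, such that $0$ is a fixed point for all $a>0$ and $\mu>0$.*
2. *Let $2a\|M\|_F>(R+1)/\sqrt r$ and $\mu\le1/(2a\sigma)$. Then every neighbourhood of $0$ contains a fixed point different from $M$, for some $\mathcal A$ that satisfies (2).*
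3. *Let $\bar\delta=2\sqrt{p/r}\,(a\sigma)^{-2/3}<1$ and $\mu\le1/(2a\sigma)$. Then there is a fixed point different from $M$, for some $\mathcal A$ with $\delta_k\le\bar\delta$ for all $k$.*

*Proof.* For $y\ge0$ let $X=yQ_2$, which has rank at most $p\le R$. Put $G_1=M-X$, $G_2=Q_1+w(y)Q_2$ and $\kappa=\sqrt{p/r}$. The angle between $G_1$ and $G_2$ is

$$\varphi(y)=\arctan(\kappa y/\sigma)+\arctan(\kappa w(y)).$$

Whenever $\varphi(y)<\pi/2$, the map of Lemma 5 gives

$$B=\mu hQ_1+\big(y+\mu hw(y)\big)Q_2,\qquad 0<h=\frac{r\sigma-pyw(y)}{r+pw(y)^2}\le\sigma .$$

1) For $y=0$ we have $\sin^2\varphi=p/K$, and the $K$ nonzero singular values of $B$ are equal. Both branches return $X^+=0$.

2) Since $\mu h\le1/(2a)$, we have $y+\mu hw(y)\ge\mu h$. So $\tau=\mu h$, the first branch applies, and $X^+=X$ by Lemma 1. Furthermore,

$$\varphi'(0)=\kappa\Big(\frac1\sigma-\frac{2ar}K\Big)<0 .$$

Hence $\sin\varphi(y)<\sqrt{p/K}$ for all small $y>0$.

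3) Take $y=(a\sigma)^{1/3}/a$. Both $y/\sigma$ and $w(y)$ are at most $(a\sigma)^{-2/3}$, so $\varphi(y)\le\bar\delta$. As in 2), $X$ is a fixed point. ∎

For $R=r$ and $\mu\to0$, Theorems 2 and 5 place the critical value of $2a\|M\|_F$ between $\sqrt r$ and $(r+1)/\sqrt r$. By part 3, no positive isometry bound excludes false fixed points for all $a$ and all small steps.

## 6 Gaussian measurements

Let $m=n$ and $\mathcal A(X)_i=\langle A_i,X\rangle$, where the entries of $A_1,\dots,A_d$ are independent $N(0,1/d)$ variables. We use two known facts.

First, for a symmetric subset $\mathcal S$ of the unit sphere with Gaussian width $\mathrm w(\mathcal S)$, with probability at least $1-2e^{-u^2}$,

$$\sup_{X\in\mathcal S}\big|\|\mathcal A(X)\|_2-1\big|\le C_0\,\frac{\mathrm w(\mathcal S)+u}{\sqrt d},$$

where $C_0$ is absolute [18]. The unit matrices of rank at most $k$ have width at most $2\sqrt{kn}$. So for $d\ge nr$, with probability at least $1-2e^{-n}$,

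$$\delta_{5r+1}\le C_1\sqrt{nr/d} \tag{14}$$

for an absolute constant $C_1$.

Second, the smallest singular value of an $N\times r$ standard Gaussian matrix, $N\ge r$, is at least $\sqrt N-\sqrt r-u$ with probability at least $1-e^{-u^2/2}$ [19, Theorem II.13].

The lower bound below aligns the target with the image of a rank-one matrix under $\mathcal H$. Stöger and Zhu [20] used this device to exhibit a quadratic barrier for uniform spectral-norm estimates.

**Theorem 6.** *There is an absolute constant $C$ with the following property. Let $n\ge8r$ and $d\ge Cnr$. With probability at least $1-3e^{-n/32}$, the statements below hold for all $a,\sigma>0$. Here $\omega=r(1+a\sigma)^{-4}$, and $\mathcal M_\sigma$ is the set of rank-$r$ matrices whose nonzero singular values all equal $\sigma$.*

1. *If $R=r$ and $d\ge Cnr(1+\omega)$, then every $M\in\mathcal M_\sigma$ is linearly attracting for every $\mu\in(0,1]$.*
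2. *If $R=r$ and $d\le nr\omega/256$, then some $M\in\mathcal M_\sigma$ is not linearly attracting for any $\mu>0$.*
3. *If $R=2r$, then conditions (1) and (2) hold for every matrix of rank $r$.*

*Proof.* Work on the event (14), and write $\delta=\delta_{5r+1}$ and $\eta=\sqrt{nr/d}$. Choose $C$ so large that $C>C_1^2$, $\delta\le1/2$ and $2C_1^2\eta\le1/16$. Part 1 follows from Theorem 3. Part 3 holds because $\omega_a(M)\le r$ and $\sqrt{(r+1)/(2r+1)}>1/2$.

For part 2, let $E_0$ be the matrix whose only nonzero entry is a $1$ in position $(n,n)$. Put $\zeta=\mathcal A(E_0)$ and $G=\mathcal HE_0=\sum_i\zeta_iA_i$. Given $\zeta$, the leading $(n-1)\times(n-1)$ block of $G$ has independent $N(0,\|\zeta\|_2^2/d)$ entries. Apply the second fact to $r$ of its columns with $u=\sqrt n/4$, and use $\|\zeta\|_2^2\ge1-\delta\ge1/2$. Outside an event of probability $e^{-n/32}$, the $r$ largest singular values of this block are at least $\frac18\sqrt{n/d}$.

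Let $M\in\mathcal M_\sigma$ have the corresponding singular vectors, padded with a zero. Then

$$E_0\in T^\perp,\qquad \|W\|_F=\sqrt\omega,\qquad \langle G,W\rangle\ge\eta\sqrt\omega/8 .$$

Suppose that $D\in T$ and $\mathcal P_T\mathcal HD=W$. Matrices in $T$ have rank at most $2r$, so (3) gives $\|D-W\|_F\le\delta\|D\|_F$. Hence $\|D-W\|_F\le2\delta\sqrt\omega$. Since $E_0$ is orthogonal to $D-W$, (3) also gives $|\langle G,D-W\rangle|\le2\delta^2\sqrt\omega$. Therefore

$$\|\mathcal P_{T^\perp}\mathcal HD\|\ge\langle E_0,\mathcal HD\rangle=\langle G,D\rangle\ge\eta\sqrt\omega\Big(\frac18-2C_1^2\eta\Big)\ge\frac{\eta\sqrt\omega}{16}\ge1 .$$

By Lemma 6, $M$ is not linearly attracting. ∎

Thus, within the range $d\ge Cnr$, uniform local recovery with the exact rank requires the order $nr^2$ when $a\sigma$ is bounded. The order $nr$ suffices once $a\sigma\ge r^{1/4}$, or once the algorithm keeps $2r$ singular values.

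## 7 Conclusions

Adaptive ISVTA minimizes no fixed objective, but it has a Lyapunov function that yields sharp recovery conditions for all step sizes in $(0,1]$. Near the target, $a$ enters the sharp condition only through $\omega_a(M)$, and increasing $a$ always weakens that condition. From zero, no value of $a$ improves the bound (2). With small steps, a large $a$ creates false fixed points even for almost isometric measurements. Overestimating the rank weakens both isometry conditions.

The isometry constants are sharp, but we do not claim that the order $2R+r+1$ is minimal. The upper limit on $a$ in Theorem 5 concerns starting points near zero rather than the single point $X^0=0$, and it matches (12) closely only for small steps and $R$ close to $r$. Entrywise sampling has no restricted isometry property, so the matrix completion experiments of [7] lie outside this analysis.
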